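# A SHORT PROOF OF THE CONVERGENCE OF THE COORDINATE DIRECTIONS HIT-AND-RUN ALGORITHM

Claude

*Autonomous unpublished manuscript*

Berbee, Boender, Rinnooy Kan, Scheffer, Smith and Telgen showed that the coordinate directions algorithm, started at any interior point of a bounded, full dimensional polytope, has a uniform limiting distribution. We give a short proof of their theorem, valid for every nonempty bounded open convex set. It uses only Fubini's theorem and the standard limit theorems for integrals. No general convergence theorem for Markov chains or for projections is invoked, and the probability of reaching a set is never estimated. Convergence in total variation and recurrence follow as corollaries. No rate of convergence is obtained for this algorithm.

*Key words:* Hit-and-run algorithms, coordinate directions, Gibbs sampler, uniform interior points, limiting distribution.

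## 1. Introduction

The problem of generating *uniform points* in a polytope arises in simulation, in global optimization and in the detection of nonredundant constraints. A *hit-and-run algorithm* attacks it by drawing a random line through the current point and moving to a uniform point of the resulting chord. In the *hypersphere directions algorithm* the direction of the line is uniform on the sphere, and convergence is easy to prove (Smith, 1984). In the cheaper *coordinate directions algorithm* the line is parallel to a random coordinate axis. Here a single step has no density, and the process may linger in a corner for an arbitrarily long time.

That the second algorithm converges from every interior point is the main theorem of Berbee et al. (1987, Theorem 3). Their proof establishes *recurrence*, by means of a Lebesgue decomposition, lower bounds on multistep transition probabilities and a bound on the mass near the boundary. It also relies on two results of Orey (1971). The theory of recurrent chains likewise underlies the extension to general directions and densities (Bélisle et al., 1993) and the usual treatment of the *Gibbs sampler*, of which the algorithm is an instance (Tierney, 1994; Roberts and Rosenthal, 2006).

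More direct proofs of general convergence theorems are now available. Kulik and Scheutzow (2015) combine a coupling with a recurrence lemma based on the martingale and ergodic theorems. The most elementary route known to us is that of Forré (2026). He finds a common minorant for the iterates of two laws with bounded densities, turns it into a contraction by renormalization, and reaches other laws by truncation. His theorem on the Gibbs sampler assumes a positive density on a product space. For a polytope one must therefore return to his general criterion and verify its two hypotheses, on the singular part of the process and on the sets that it can reach.

Another line of work views each move as an *orthogonal projection*. Limit theorems for such operators (Burkholder and Chow, 1961; Stein, 1961; Lapidus, 1981) give convergence in mean square or almost everywhere. Diaconis et al. (2010) apply this viewpoint to the Gibbs sampler, and Yu (2008) gives a related argument with relative entropy for two components. Finally, *polynomial bounds* on the mixing time, under various conditions on the initial law, have been derived from isoperimetric and functional inequalities (Narayanan and Srivastava, 2022; Laddha and Vempala, 2023; Narayanan et al., 2025; Kook and Vempala, 2026). These give rates, at the price of considerably more work.

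The proof below is closest to the projection approach, but takes from it only the identity of Pythagoras. We regard the probability of being in a given set at time $n$ as a function of the starting point. A telescoping sum shows that, outside a null set, its values at two points of one coordinate line approach each other. This property is transitive, so it spreads along staircases to almost all pairs of points. A comparison of suprema then removes the null set.

The ingredients have precedents. Deducing almost everywhere statements from a summable series of squares is a classical device (cf. Burkholder and Chow, 1961; Stein, 1961). Staircases occur in Berbee et al. (1987), as does the fact that moving in all coordinates produces a density (see also Roberts and Rosenthal, 2006, Lemma 10). Singling out one order of the coordinates is a familiar way to compare random and systematic scans (e.g. Łatuszyński et al., 2013). Our contribution is their combination into a proof that needs neither a minorization nor a recurrence argument.

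Section 2 describes the algorithms and Section 3 contains the proof. Two corollaries are derived in Section 4, and Section 5 offers concluding remarks.

## 2. The algorithms and their transition operators

Throughout, $S\subset\mathbb R^d$ is a nonempty bounded open convex set and $\mu$ is the uniform distribution on $S$. For a bounded, full dimensional polytope we take $S$ to be its interior. Nothing is lost by this, since the boundary has measure zero and, from an interior starting point, is almost surely never visited. All functions are bounded Borel functions on $S$, unless they are densities.

For $x\in S$ and a unit vector $v$, let $\ell_v(x)>0$ be the length of the *chord* $S\cap(x+\mathbb Rv)$. The mean of $f$ over this chord is

$$
P_vf(x)=\frac1{\ell_v(x)}\int_{\{t:\;x+tv\in S\}}f(x+tv)\,dt .
$$

We write $P_i$ and $\ell_i$ when $v$ is the $i$-th coordinate vector. The *transition operators* of the hypersphere and coordinate directions algorithms are, respectively,

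$$
H=\int P_v\,\sigma(dv)\qquad\text{and}\qquad P=\frac1d\sum_{i=1}^dP_i ,
$$

where $\sigma$ is the uniform distribution on the unit sphere. Thus the points $X^0,X^1,\dots$ of the coordinate directions algorithm satisfy $\Pr\{X^n\in B\mid X^0=x\}=P^n1_B(x)$.

The function $P_vf$ is constant on each chord with direction $v$. Integrating along these chords first, we find

$$
\int g\,P_vf\,d\mu=\int P_vg\,P_vf\,d\mu=\int f\,P_vg\,d\mu. \tag{1}
$$

The choices $g=1$ and $g=f$ give

$$
\int P_vf\,d\mu=\int f\,d\mu,\qquad \int(f-P_vf)^2\,d\mu=\int f^2\,d\mu-\int(P_vf)^2\,d\mu. \tag{2}
$$

In particular, $H$ and $P$ preserve integrals with respect to $\mu$.

## 3. The limiting distribution of the interior points

We first dispose of the hypersphere directions algorithm. The result is due to Smith (1984) and the argument is Doeblin's. We include it for completeness, and because a similar comparison of suprema ends the main proof.

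**Theorem 1.** *For every bounded Borel function $f$ and every $x\in S$, $H^nf(x)\to\int f\,d\mu$.*

**Proof.** Let $R$ be the diameter of $S$ and $s$ the area of the unit sphere. In polar coordinates about $x$, one step has density

$$
\frac{2}{s\,\|y-x\|^{d-1}\,\ell_v(x)}\ \ge\ \frac{2}{sR^d}\qquad\Big(y\in S\setminus\{x\},\ v=\frac{y-x}{\|y-x\|}\Big).
$$

Its law is therefore $c\mu$ plus a nonnegative measure of mass $1-c$, where $c>0$ does not depend on $x$. Hence $\sup|Hu|\le(1-c)\sup|u|$ whenever $\int u\,d\mu=0$. Apply this repeatedly, starting with $u=f-\int f\,d\mu$. ∎

No such lower bound holds for the coordinate directions algorithm, to which we now turn.

**Theorem 2.** *For every bounded Borel function $f$ and every $x\in S$, $P^nf(x)\to\int f\,d\mu$. In particular, for every starting point $x\in S$ and every Borel set $B\subset S$, the coordinate directions algorithm satisfies*

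$$
\lim_{n\to\infty}\Pr\{X^n\in B\mid X^0=x\}=\mu(B).
$$

**Proof.** Subtracting a constant, we may assume that $\int f\,d\mu=0$. Put $u_n=P^nf$, so that $|u_n|\le\sup|f|$ and $\int u_n\,d\mu=0$. We prove three statements in turn.

(i) There is a Borel null set $N$ such that $u_n(x)-u_n(y)\to0$ whenever $x,y\in S\setminus N$ differ in at most one coordinate.

(ii) $u_n(x)\to0$ for almost every $x\in S$.

(iii) $u_n(x)\to0$ for every $x\in S$.

To prove (i), note that $u_{n+1}^2\le\frac1d\sum_i(P_iu_n)^2$ by convexity of the square. Hence, by (2),

$$
\frac1d\sum_{i=1}^d\int(u_n-P_iu_n)^2\,d\mu\ \le\ \int u_n^2\,d\mu-\int u_{n+1}^2\,d\mu. \tag{3}
$$

The right-hand side telescopes, so $\sum_n\sum_i(u_n-P_iu_n)^2$ is integrable, and the set $N$ where it is infinite is null. Outside $N$ we have $u_n-P_iu_n\to0$ for each $i$. If $x$ and $y$ differ only in coordinate $i$, then $P_iu_n(x)=P_iu_n(y)$, and (i) follows.

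To prove (ii), we join almost every pair of points by a staircase whose corners avoid $N$. For a fixed matrix $A$ and vector $h$, the set $\{x:x+Ah\in N\}$ is a translate of $N$, and hence null. By Fubini's theorem and the substitution $y=x+h$, almost every pair $(x,y)\in S\times S$ therefore satisfies

$$
x+A(y-x)\notin N\quad\text{for each of the countably many rational diagonal matrices }A. \tag{4}
$$

Fix such a pair. The segment $[x,y]$ is a compact subset of the open set $S$, so there is an integer $q\ge1$ such that all points within distance $\|y-x\|/q$ of it lie in $S$. Go from $x$ to $y$ in $q$ rounds, each of which adds $(y_i-x_i)/q$ to the $i$-th coordinate for $i=1,\dots,d$ in turn. Every point visited, including $x$ and $y$, has the form in (4) and is within $\|y-x\|/q$ of the segment. It thus lies in $S\setminus N$. Applying (i) to each of the $qd$ moves, we obtain $u_n(x)-u_n(y)\to0$. For almost every $x$ this holds for almost every $y$, and then, by dominated convergence,

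$$
u_n(x)=\int\big(u_n(x)-u_n(y)\big)\,\mu(dy)\ \longrightarrow\ 0 .
$$

To prove (iii), let $w=\limsup_n|u_n|$. This is a bounded Borel function, and it vanishes almost everywhere by (ii). Since $|u_{n+d}|\le P^d|u_n|$, Fatou's lemma for uniformly bounded functions gives $w\le P^dw$ at every point. Now $P^d$ is the average of the $d^d$ products $P_{i_1}\cdots P_{i_d}$. One of them, $P_1\cdots P_d$, integrates once over each coordinate. Explicitly, with $z^i=(y_1,\dots,y_i,x_{i+1},\dots,x_d)$,

$$
P_1\cdots P_d\,w(x)=\int_{\{y:\;z^1,\dots,z^d\in S\}}\frac{w(y)\,dy}{\ell_1(z^1)\cdots\ell_d(z^d)}, \tag{5}
$$

which is $0$ for *every* $x\in S$. Each of the other products applied to $w$ is at most $\sup w$. Therefore

$$
\sup w\le(1-d^{-d})\sup w ,
$$

so $w=0$. This proves (iii), and the last assertion of the theorem is the case $f=1_B$. ∎

## 4. Total variation and recurrence

Theorem 2 contains Theorem 3 of Berbee et al. (1987). Their method also yields recurrence and, through Orey's theorem, convergence in total variation. Both can be recovered from Theorem 2. We write $\eta P^n$ for the law of $X^n$ when $X^0$ has law $\eta$.

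**Corollary 1.** *For every probability distribution $\eta$ on $S$,*

$$
D(\eta):=\limsup_{n\to\infty}\ \sup_B|\eta P^n(B)-\mu(B)|=0,
$$

*where $B$ ranges over the Borel subsets of $S$.*

**Proof.** Suppose first that $\eta$ has a density $g$ with respect to $\mu$. Put $g_k=\min(g,k)$ and $m_k=\int g_k\,d\mu$. By (1), $\int g_kP^n1_B\,d\mu=\int_BP^ng_k\,d\mu$. Hence

$$
\sup_B|\eta P^n(B)-\mu(B)|\le\int|P^ng_k-m_k|\,d\mu+2(1-m_k).
$$

The integral tends to $0$ by Theorem 2 and dominated convergence. Letting $k\to\infty$ gives $D(\eta)=0$.

For arbitrary $\eta$, write $\eta P^d=d^{-d}\eta'+(1-d^{-d})\eta''$, where $\eta'=\eta P_1\cdots P_d$ and $\eta''$ is a probability distribution. Formula (5) holds for any bounded Borel function in place of $w$, so $\eta'$ has a density and $D(\eta')=0$. Thus $D(\eta)=D(\eta P^d)\le(1-d^{-d})D(\eta'')$. Taking suprema over all distributions, and noting that $D\le1$, we get $\sup D=0$. ∎

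**Corollary 2.** *From every starting point in $S$, the coordinate directions algorithm almost surely visits a given Borel set $B\subset S$ with $\mu(B)>0$ infinitely often.*

**Proof.** Fix $k$. Let $E_j$ be the event that $X^k,\dots,X^j$ all avoid $B$, and let $E=\bigcap_{j\ge k}E_j$. By the Markov property at time $j$, Theorem 2 and dominated convergence,

$$
\Pr\{E\}\le\lim_{n\to\infty}\Pr\{E_j,\ X^{j+n}\notin B\}=(1-\mu(B))\Pr\{E_j\}.
$$

Letting $j\to\infty$ gives $\Pr\{E\}=0$. Since $k$ was arbitrary, the result follows. ∎

## 5. Concluding remarks

The difficulty of the coordinate directions algorithm is that the probability of crossing $S$ in a given number of steps may degenerate near the boundary. Proofs by minorization or coupling must bound such probabilities from below on part of the space, and then show that enough mass lies in that part. In the proof of Theorem 2 neither task arises. The staircase only serves to add up finitely many sequences that tend to zero, so its length and its probability are irrelevant. The one probability that enters is $d^{-d}$, the chance of choosing the directions $1,\dots,d$ in that order, and it is the same at every point.

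The restriction to interior starting points cannot be dropped. In the triangle with vertices $(0,0)$, $(2,1)$ and $(1,2)$, the algorithm started at the origin never moves. Also, since (3) says nothing about how soon $u_n-P_iu_n$ becomes small at a given point, the argument gives no rate of convergence. For rates we refer to the papers cited in Section 1.
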